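\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fl}{\operatorname{fl}}

\title{A Short Proof of the Rounding-Error Bounds for the\\
Spectral Limited-Memory Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral limited-memory preconditioner (sLMP) is a product of rank-one
updates that moves the largest eigenvalues of a symmetric positive definite
matrix to a cluster point $\theta$. Elzayyadi and Tabeart bounded, to first
order in the unit roundoff, the error made in applying it to a vector in the
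dominant subspace or in its orthogonal complement. The two bounds have separate
proofs. We derive both from one inequality with a proof of a few lines. We work
in their rounding model, in which the eigenvectors are exactly orthonormal and
rounding occurs in the inner products and vector subtractions. The inequality
has no second-order remainder and holds for every input vector, provided that an
explicit quantity of the order of the unit roundoff is below one. It shows that
the dominant-subspace bound is valid on the whole space. We also recover their
weighted-median choices of $\theta$ without distinguishing cases. For inexact
eigenpairs we assume, as they do, that the approximate eigenvalues are positive
and do not exceed the largest exact one.
\end{abstract}

\noindent\textbf{Key words.} limited-memory preconditioner, cluster point,
forward error, rank-one updates, weighted median

\smallskip
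\noindent\textbf{MSC codes.} 65F08, 65G50, 65F15

\section{Introduction}
Applications such as variational data assimilation lead to large symmetric
positive definite (SPD) systems for which only a few conjugate gradient (CG)
iterations can be afforded. Limited-memory preconditioners~\cite{GST,TGWS} use a
small number of stored vectors to make these iterations more effective. The
spectral variant, sLMP, stores the eigenvectors of the $k$ largest eigenvalues
and moves those eigenvalues to a common value $\theta$.

Diouane et al.~\cite{DGMO} studied how $\theta$ affects CG in exact arithmetic,
and later considered spectral information recycled from a nearby
matrix~\cite{DGMO2}. The effect of inexact eigenpairs on the preconditioned
spectrum was analysed by Giraud and Gratton~\cite{GG}. Elzayyadi and
Tabeart~\cite{ET} asked how $\theta$ affects the accuracy with which sLMP is
applied. Their central result~\cite[Theorem~3.4]{ET} bounds the relative
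rounding error for vectors in the dominant subspace, and explains why a small
cluster point can be harmful. They also give a bound for the complement
subspace and a bound for inexact eigenpairs, and they minimize all three over
$\theta$.

The proofs in~\cite{ET}, which are the only ones we know, treat the two
subspaces by different methods. The complement bound rests on an inductive
first-order expansion of the computed vector. The dominant bound expands each
local error to first order, accumulates these errors, and estimates the
intermediate vectors in eigenvector coordinates for different ranges of
$\theta$.

In this note we show that one inequality, Lemma~\ref{lem:main}, gives both
bounds in the same rounding model. We measure every local error against the
largest \emph{computed} vector. The accumulated error is then a small multiple
of the norm of that vector, and the same estimate bounds that norm. No
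expansion of the iterates, choice of coordinates or splitting of the input is
needed. The tools are classical. Transporting local errors by the remaining
exact steps is the argument known as Lady Windermere's
fan~\cite[Section~II.3]{HNW}, is standard for products of Householder
matrices~\cite[Chapter~19]{Higham}, and is also used in~\cite{ET}. Absorbing a
small multiple of a maximum into the left-hand side is equally familiar. Our
contribution is the observation that these two steps, with the orthogonality of
the update directions, are all that is required.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:analysis}
proves the rounding-error bounds and then the sensitivity result, and
Section~\ref{sec:conclusion} concludes. For numerical experiments we refer
to~\cite[Section~4]{ET}.

\section{Background}
\label{sec:background}
Let $v_1,\dots,v_k\in\mathbb{R}^n$ be orthonormal, where $1\le k\le n$, and let
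$\lambda_1\ge\dots\ge\lambda_k>0$. In applications these are the leading
eigenpairs of an SPD matrix. The span of the $v_i$ is the \emph{dominant}
subspace, and its orthogonal complement is the \emph{complement} subspace. All
norms are Euclidean or spectral unless marked otherwise. For a cluster point
$\theta>0$, put
\[
\alpha_i=1-\frac{\theta}{\lambda_i},\qquad
F_i=I-\alpha_iv_iv_i^T,\qquad
H_j=F_j\cdots F_1=I-\sum_{i=1}^j\alpha_iv_iv_i^T,
\]
with $H_0=I$ and $\alpha=(\alpha_1,\dots,\alpha_k)^T$. The matrix $H_k$ is sLMP.

The factor $F_i$ multiplies $v_i$ by $\theta/\lambda_i$ and fixes every vector
orthogonal to $v_i$. Hence any product $P$ of distinct factors is symmetric with
eigenvalues among $1,\theta/\lambda_1,\dots,\theta/\lambda_k$, and so
\begin{equation}
\label{eq:mM}
m\|x\|\le\|Px\|\le M\|x\|,\qquad\text{where}\quad
m=\min\Big\{1,\frac{\theta}{\lambda_1}\Big\},\quad
M=\max\Big\{1,\frac{\theta}{\lambda_k}\Big\}.
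\end{equation}

To choose $\theta$ we use weighted medians. Given numbers $t_1,\dots,t_k$ and
weights $w_i\ge0$ with sum $W$, a \emph{weighted median} is a point
$t^\star\in[\min t_i,\max t_i]$ such that each of the sets
$\{i:t_i\le t^\star\}$ and $\{i:t_i\ge t^\star\}$ has weight at least $W/2$. As
is well known, $t^\star$ minimizes $\sum_iw_i|t-t_i|$. Indeed, moving $t$ a
distance $h$ from $t^\star$ increases $|t-t_i|$ by $h$ on one of these two sets
and decreases it by at most $h$ elsewhere.

\section{Rounding-Error and Sensitivity Analysis}
\label{sec:analysis}
Let $u$ be the unit roundoff, with $nu<1$, and let $\gamma_p=pu/(1-pu)$ as
in~\cite[Chapter~3]{Higham}. We adopt the rounding model of~\cite{ET}, which
treats $y$, $v_i$ and $\alpha_i$ as exact data.

\begin{definition}
\label{def:model}
The computed value of $H_ky$ is $\fl(H_ky)=x_k$, where $x_0=y$ and
\[
x_i=\big[x_{i-1}-\alpha_i(v_i^Tx_{i-1}+\varepsilon_i)v_i\big]
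\circ(\mathbf 1+\mu_i),\qquad
|\varepsilon_i|\le\gamma_n\|x_{i-1}\|,\quad\|\mu_i\|_\infty\le u.
\]
Here $\circ$ is the entrywise product, $\varepsilon_i$ is the error in the inner
product, and $\mu_i$ holds the relative errors in the subtraction.
\end{definition}

Let $d_i$ be the difference between $x_i$ and the vector in square brackets.
Entrywise, $d_i=x_i\mu_i/(1+\mu_i)$, so
\begin{equation}
\label{eq:step}
x_i=F_ix_{i-1}+d_i-\alpha_i\varepsilon_iv_i,\qquad
\|d_i\|\le\gamma_1\|x_i\|.
\end{equation}
The symbol $O(u^2)$ refers to $u\to0$ with $n$, $k$, $\theta$ and the
$\lambda_i$ fixed. It is uniform in the rounding errors and, for relative
errors, in $y$.

\subsection{Rounding-Error Analysis}
Define
\[
\rho=kM\gamma_1+\gamma_n\|\alpha\|.
\]
We assume $\rho<1$. This holds for all sufficiently small $u$, so it does not
restrict the first-order statements. It also allows arbitrarily small cluster
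points, since $\rho\le k\gamma_1+\sqrt{k}\,\gamma_n$ when $\theta\le\lambda_k$.

\begin{lemma}
\label{lem:main}
In the model of Definition~\ref{def:model}, if $\rho<1$, then every
$y\in\mathbb{R}^n$ satisfies
\[
\|\fl(H_ky)-H_ky\|\le\frac{\rho}{1-\rho}\,\max_{0\le j\le k}\|H_jy\|.
\]
\end{lemma}

\begin{proof}
Let $X=\max_{0\le j\le k}\|x_j\|$. The factors after $F_i$ fix $v_i$, so
\eqref{eq:step} gives
\[
x_j-H_jy=\sum_{i=1}^jF_j\cdots F_{i+1}\,d_i-\sum_{i=1}^j\alpha_i\varepsilon_iv_i,
\]
where an empty product is $I$. The first sum has norm at most $kM\gamma_1X$
by~\eqref{eq:mM}. The second has norm at most $\gamma_n\|\alpha\|X$ by
orthonormality. Thus
\begin{equation}
\label{eq:key}
\|x_j-H_jy\|\le\rho X,\qquad 0\le j\le k.
\end{equation}
It follows that $X\le\max_j\|H_jy\|+\rho X$. Solve for $X$ and take $j=k$
in~\eqref{eq:key}.
\end{proof}

Each of the two rounding-error theorems of~\cite{ET} now follows by estimating
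the maximum in Lemma~\ref{lem:main}. We begin with the complement subspace,
where it can be read off.

\begin{theorem}[{cf.~\cite[Theorem~3.3]{ET}}]
\label{thm:complement}
In the model of Definition~\ref{def:model}, if $\rho<1$ and $y\ne0$ is
orthogonal to $v_1,\dots,v_k$, then
\[
\frac{\|\fl(H_ky)-y\|}{\|y\|}\le\frac{\rho}{1-\rho}
\le(\gamma_n+ku)\|\alpha\|+ku+O(u^2).
\]
The expression $(\gamma_n+ku)\|\alpha\|+ku$ has the unique minimizer
$\theta_{\mathrm{WAM}}=\sum_i\lambda_i^{-1}\big/\sum_i\lambda_i^{-2}$.
\end{theorem}

\begin{proof}
Here $H_jy=y$ for all $j$, which gives the first inequality. The second follows
from $M\le1+|\alpha_k|\le1+\|\alpha\|$ and $\gamma_1=u+O(u^2)$. Finally,
$\theta_{\mathrm{WAM}}$ is the vertex of the strictly convex quadratic
$\|\alpha\|^2=\sum_i(1-\theta/\lambda_i)^2$.
\end{proof}

The next theorem is the main one. In~\cite{ET} it is stated for $y$ in the
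dominant subspace, but that restriction is unnecessary.

\begin{theorem}[{cf.~\cite[Theorem~3.4]{ET}}]
\label{thm:dominant}
In the model of Definition~\ref{def:model}, if $\rho<1$, then every $y\ne0$
satisfies
\begin{equation}
\label{eq:dominant}
\frac{\|\fl(H_ky)-H_ky\|}{\|H_ky\|}\le\frac{\rho}{m(1-\rho)}
\le C_D(\theta)\Big(ku+\gamma_n\sum_{i=1}^k|\alpha_i|\Big)+O(u^2),
\end{equation}
where
\[
C_D(\theta)=\frac Mm=
\begin{cases}
\theta/\lambda_k,&\theta\ge\lambda_1,\\
\lambda_1/\lambda_k,&\lambda_k\le\theta<\lambda_1,\\
\lambda_1/\theta,&0<\theta<\lambda_k.
\end{cases}
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:mM}, $\|H_ky\|=\|F_k\cdots F_{j+1}H_jy\|\ge m\|H_jy\|$ for all $j$,
which gives the first inequality. The second follows from
$\|\alpha\|\le M\sum_i|\alpha_i|$ and $\gamma_1=u+O(u^2)$.
\end{proof}

\begin{corollary}[{cf.~\cite[Corollary~3.5]{ET}}]
\label{cor:median}
Every weighted median of $\lambda_1,\dots,\lambda_k$ with weights $1/\lambda_i$
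minimizes $C_D(\theta)(ku+\gamma_n\sum_i|\alpha_i|)$ over $\theta>0$.
\end{corollary}

\begin{proof}
It minimizes both positive factors at once. The first satisfies
$M/m\ge\lambda_1/\lambda_k$, with equality on $[\lambda_k,\lambda_1]$, and the
second increases with $\sum_i|\alpha_i|=\sum_i\lambda_i^{-1}|\theta-\lambda_i|$.
\end{proof}

When $k<n$, the numbers $m$ and $M$ are the extreme eigenvalues of $H_k$, so
$C_D(\theta)$ is the condition number of the preconditioner. Both numbers occur
in the proof of~\cite[Theorem~3.4]{ET}, but there the inner-product errors are
also charged the factor $M$. In Lemma~\ref{lem:main} they are not, because they
point along the $v_i$, which later factors fix. This lets one estimate serve
both subspaces. It also makes the middle bound in~\eqref{eq:dominant} sharper
to first order: the coefficient of $\gamma_n$ is $\|\alpha\|/m$ rather than
$(M/m)\sum_i|\alpha_i|$.

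\begin{remark}
\label{rem:model}
If a further error $p_i$ with $\|p_i\|\le c_iX$ is added to~\eqref{eq:step}, the
proof of Lemma~\ref{lem:main} applies with $\rho+M\sum_ic_i$ in place of $\rho$.
In particular, the $O(u^2)$ remainder that~\cite{ET} allows in each update does
not change the first-order bounds.

This also covers the multiplications in $\alpha_is_iv_i$, where
$s_i=v_i^Tx_{i-1}+\varepsilon_i$, whose rounding Definition~\ref{def:model}
omits. They contribute
$\|p_i\|\le\gamma_2|\alpha_is_i|\le\gamma_2(1+\gamma_n)|\alpha_i|X$. With them
included, the last bound in~\eqref{eq:dominant} holds with $\gamma_{n+2}$ in
place of $\gamma_n$. For $y$ in the complement subspace, \eqref{eq:key} gives
$s_i=O(u)\|y\|$. We may then take $c_i=O(u^2)$, and the first-order bound of
Theorem~\ref{thm:complement} is unchanged.
\end{remark}

\subsection{Sensitivity Analysis}
We now return to exact arithmetic and build the preconditioner from unit vectors
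$\widehat v_i$ and numbers $\widehat\lambda_i>0$ that approximate $v_i$ and
$\lambda_i$. Set $\widehat\alpha_i=1-\theta/\widehat\lambda_i$ and
$\widehat H_k=I-\sum_i\widehat\alpha_i\widehat v_i\widehat v_i^T$, and let
\[
\tau_i=\|\widehat v_i-v_i\|,\qquad
\zeta_i=\frac{|\widehat\lambda_i-\lambda_i|}{\lambda_i},\qquad
w_i=2\tau_i+\tau_i^2.
\]
The following bound and its proof are those of~\cite[Proposition~3.6 and
Corollary~3.7]{ET}. We include them for completeness.

\begin{proposition}
\label{prop:perturbation}
For every $y\ne0$,
\[
\frac{\|(\widehat H_k-H_k)y\|}{\|H_ky\|}\le
f(\theta):=\frac1m\sum_{i=1}^k
\Big(\frac{\theta\zeta_i}{\widehat\lambda_i}
+w_i\Big|1-\frac{\theta}{\widehat\lambda_i}\Big|\Big).
\]
\end{proposition}

\begin{proof}
Write $H_k-\widehat H_k=\sum_i(\widehat\alpha_i-\alpha_i)v_iv_i^T
+\sum_i\widehat\alpha_i(\widehat v_i\widehat v_i^T-v_iv_i^T)$. We have
$|\widehat\alpha_i-\alpha_i|=\theta\zeta_i/\widehat\lambda_i$, and expanding
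$\widehat v_i=v_i+(\widehat v_i-v_i)$ gives
$\|\widehat v_i\widehat v_i^T-v_iv_i^T\|\le w_i$. Now use $\|y\|\le\|H_ky\|/m$.
\end{proof}

As in Corollary~\ref{cor:median}, the bound is a product of two factors with a
common minimizer. This removes the case distinction and the differentiation
used in~\cite{ET}.

\begin{theorem}[{cf.~\cite[Theorem~3.8]{ET}}]
\label{thm:sensitivity}
Suppose that $\lambda_1\ge\widehat\lambda_1\ge\dots\ge\widehat\lambda_k>0$. Then
every weighted median $\theta^\star$ of the $\widehat\lambda_i$ with weights
$w_i$ minimizes $f$ over $\theta>0$. In particular, one may take
$\theta^\star=\widehat\lambda_j$ for any $j$ with
$\sum_{i<j}w_i\le\frac12\sum_{i=1}^kw_i\le\sum_{i\le j}w_i$.
\end{theorem}

\begin{proof}
Since $\theta/m=\max\{\theta,\lambda_1\}$,
\[
f(\theta)=\max\{\theta,\lambda_1\}\cdot\sum_{i=1}^k
\Big(\frac{\zeta_i}{\widehat\lambda_i}
+w_i\Big|\frac1\theta-\frac1{\widehat\lambda_i}\Big|\Big).
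\]
Both factors are nonnegative. The first is least at $\theta^\star$ because
$\theta^\star\le\lambda_1$. The second is least there because $1/\theta^\star$
is a weighted median of the $1/\widehat\lambda_i$. The condition on $j$ gives
each of $\{i\le j\}$ and $\{i\ge j\}$ at least half of the total weight, so
$\widehat\lambda_j$ is a weighted median.
\end{proof}

The choice $\widehat\lambda_i=\lambda_i$ gives the result for exact
eigenvalues,~\cite[Corollary~3.9]{ET}.

\section{Conclusion}
\label{sec:conclusion}
In the rounding model of~\cite{ET}, and when $\rho<1$, the error in applying
sLMP is at most $\rho/(1-\rho)$ times the norm of the largest exact intermediate
vector. That norm equals $\|y\|$ on the complement subspace and never exceeds
$\|H_ky\|/m$. These two facts give the two rounding-error theorems of Elzayyadi
and Tabeart, with explicit remainders.

The cluster points recovered here minimize the upper bounds stated
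in~\cite{ET}. They need not minimize the bounds expressed through $\rho$, or the
actual error. Our estimates concern one application of the preconditioner.
Their effect on the accuracy attainable by CG is a separate question, for which
the finite-precision analysis of Bake, Carson and Ma~\cite{BCM} may be a
starting point.

\end{document}
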